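# Bayesian Bellman Equations Without Consistent Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fellows, Hartikainen and Whiteson proved that the Bayesian Bellman operator (BBO) converges to a projected Bellman operator as data accumulate. An agent, however, acts on a fixed point of this operator. We show that consistency cannot be extended from the operator to its fixed points, even with on-policy data, exact inference and a model that contains the true $Q$-function. For every discount $\gamma>1/2$, we construct a finite MDP and an identifiable Gaussian model, satisfying the assumptions of their consistency theorem, in which *every* solution of the Bayesian Bellman equation stays a constant distance from the truth under *every* admissible prior. Randomised priors fail in the same way. The threshold is exact: on finite state spaces, a consistent solution always exists when $\gamma\le1/2$. Drawing the truth from the agent's own prior does not help. With independent tabular priors, learning can take exponentially many samples, and on a countable state space the unique solution can be inconsistent with probability one.

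## 1 Introduction

Model-free Bayesian reinforcement learning (RL) applies Bayesian regression to bootstrapped targets. These targets depend on the current estimate $Q$, so the posterior does too. Fellows et al. [1] formalise this by treating the posterior mean as an operator acting on $Q$, and they define the agent's estimate as a fixed point of that operator. Their main theorem shows that, for each fixed $Q$, the operator converges to its frequentist counterpart.

It is natural to expect the fixed points to converge to the true $Q$-function, at least in favourable conditions. In ordinary finite-dimensional Gaussian regression, it suffices for the truth to lie in the support of the prior. In linear temporal difference (TD) learning, it suffices for the data to be on-policy and the truth to be representable [2]. Nonlinear models can have spurious fixed points, but one might still expect a correct one to exist alongside them, so that only initialisation or selection is at issue.

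In this paper, we prove that there need be no correct fixed point to find. In our main example, the truth solves the frequentist equation exactly for every dataset. Averaging over the posterior destroys this solution at every large sample size and leaves only wrong ones. No improvement in optimisation or posterior computation can repair this. We determine the discount factors for which it can happen, and we show that the usual Bayesian guarantee, consistency for almost every truth drawn from the prior, fails as well.

## 2 Bayesian Policy Evaluation

### 2.1 Preliminaries

A fixed policy $\pi$ induces a transition matrix $P$ on the set $\mathcal X$ of state-action pairs. With mean reward $\bar r$ and discount $\gamma\in(0,1)$, the Bellman operator $\mathcal B[Q]=\bar r+\gamma PQ$ has fixed point $Q^\pi$. The agent observes $N$ transitions $(x_i,r_i,x_i')$. Each reward is a function of its transition, possibly plus i.i.d. centred noise.

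**Assumption 1 (On-Policy Data).** $\mathcal X$ is finite and $P$ is irreducible with stationary distribution $\rho$. The transitions are either i) i.i.d. with $x_i\sim\rho$ or ii) consecutive steps of the chain.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, in which $\|P\|\le1$. The Euclidean norm is $|\cdot|$. Inequalities between functions hold pointwise.

### 2.2 The Bayesian Bellman Equation

Gaussian BBO models the target $r_i+\gamma Q(x_i')$ as $\mathcal N(\hat B_\phi(x_i),\sigma^2)$ and places a prior $\mu$ on $\phi\in\Phi$. Let $\beta=N/\sigma^2$ and

$$\mathcal L_N(\phi;Q)=\frac1{2N}\sum_{i=1}^N\big(r_i+\gamma Q(x_i')-\hat B_\phi(x_i)\big)^2 .$$

The Bayesian Bellman operator is the posterior mean

$$\mathcal B^\star_N[Q]=\frac{\int \hat B_\phi\, e^{-\beta\mathcal L_N(\phi;Q)}\,d\mu(\phi)}{\int e^{-\beta\mathcal L_N(\phi;Q)}\,d\mu(\phi)} .$$

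A *solution* is a function with $Q=\mathcal B_N^\star[Q]$, and $\mathcal S_N$ denotes the set of solutions. When $Q$ is restricted to a class of approximators, the agent instead minimises the mean squared Bayesian Bellman error, $\mathrm{MSBBE}_N(Q)=\|Q-\mathcal B_N^\star[Q]\|^2$.

Let $\mathcal F$ be the support of the prior distribution of $\hat B_\phi$.

**Assumption 2 (Realisability).** $\mathcal F$ is compact and contains $Q^\pi$.

The operator is continuous and takes values in the convex hull of $\mathcal F$, so $\mathcal S_N$ is nonempty by Brouwer's theorem. The next assumption collects Assumptions 2–4 of [1] for the Gaussian model.

**Assumption 3 (Regularity).** i) $\Phi\subset\mathbb R^d$ is compact and convex with a smooth boundary, and the approximators are $\hat Q_\omega=\hat B_\omega$ for $\omega\in\Phi$; ii) $\hat B_\phi$ is Lipschitz in $\phi$; iii) the prior density is proportional to $e^{-R(\phi)}$ with $R$ Lipschitz; and iv) for each $\omega$, $\|\hat B_\phi-\mathcal B[\hat Q_\omega]\|$ has a single minimiser $\phi^\star_\omega$.

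### 2.3 What Existing Theory Leaves Open

Under Assumptions 1 and 3, Theorem 1 of [1] gives $\mathcal B_N^\star[\hat Q_\omega]\to\hat B_{\phi^\star_\omega}$ almost surely for each fixed $\omega$. Under Assumption 2, $Q^\pi$ is a fixed point of this limiting operator. Neither fact locates the solutions at finite $N$, which leaves four questions:

1. When is every solution consistent?
2. Is at least one solution always consistent?
3. Does approximate inference with randomised priors fare better?
4. Does it help if the truth is drawn from the prior, or if the model is unrestricted?

**Contribution:** Our main result, Theorem 2, answers Question 2 negatively for every $\gamma>1/2$. Theorem 1 addresses Question 1 and shows that this range cannot be enlarged. Theorems 3 and 4 answer Questions 3 and 4 negatively. These results do not contradict the convergence theorem of [1]. They show that it cannot be strengthened to a guarantee about the estimate the agent uses.

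## 3 Consistency of Solutions

*All proofs are in Appendix A.*

### 3.1 When a Consistent Solution Exists

We say that $\mathcal F$ *has a tangent cone* at $Q^\pi$ if

$$\lim_{\delta\downarrow0}\operatorname{dist}\big(y,(\mathcal F-Q^\pi)/\delta\big)$$

exists for every $y$. This holds for semi-algebraic $\mathcal F$, because a bounded semi-algebraic function of $\delta$ has a limit at zero. An example is a fixed ReLU architecture with a prior of full support on a box of weights.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

*i) If $\gamma<1/2$, then $\sup_{Q\in\mathcal S_N}\|Q-Q^\pi\|\to0$.*

*ii) If $\gamma=1/2$, or if $\mathcal F$ has a tangent cone at $Q^\pi$, then $\inf_{Q\in\mathcal S_N}\|Q-Q^\pi\|\to0$.*

Part i) rests on the standard fact that projecting onto an arbitrary set containing the truth at most doubles the error. Part ii) is topological. A counterexample to Question 2 therefore needs both $\gamma>1/2$ and a model whose shape keeps changing as we zoom in on the truth.

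### 3.2 When Every Solution Is Wrong

**Theorem 2.** *For every $\gamma\in(1/2,1)$ there are a finite ergodic chain with zero rewards and a bi-Lipschitz model $\hat B_\phi$ on a Euclidean unit ball, with $\hat B_0=Q^\pi$, such that Assumptions 1–3 hold for every Lipschitz $R$. For every such $R$ and every $\sigma>0$, almost surely for all large $N$, the inequality*

$$Q(x)\ge Q^\pi(x)+\tfrac12\qquad\text{for all }x\in\mathcal X$$

*is satisfied by:*

*i) every solution $Q\in\mathcal S_N$;*

*ii) every minimiser of $\mathrm{MSBBE}_N$ over any class that contains $\mathcal F$; and*

*iii) all iterates of $Q_{j+1}=\mathcal B_N^\star[Q_j]$ after the first $O(\log N)$, from any starting point, including $Q^\pi$.*

In particular, the prior can be a truncated Gaussian centred on the true parameter. The construction uses the following object.

**Definition 1 (Rising Curve).** A continuous curve $g:[0,1]\to\mathbb R^{\mathcal X}$ with $g(0)=0$, continuously differentiable on $(0,1]$, is *rising* with constants $c,L>0$ if, for all $s\in(0,1]$,

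$$1\le g'(s)\le L\qquad\text{and}\qquad\langle g'(s),\,\gamma Pg(s)-g(s)\rangle\ge2cs .$$

The second condition says that the Bellman update pulls each point further along the curve, as on the spiral of Tsitsiklis and Van Roy [2]. The first says that the curve increases at every state. This ordering lets us control arbitrary mixtures of model functions, which is necessary because solutions are posterior means. Our model is

$$\hat B_\phi=g(|\phi|)+\Psi\phi,\qquad \phi\in\mathbb R^d,\ |\phi|\le1,\tag{1}$$

where the small linear map $\Psi$ makes the parameter identifiable.

The mechanism is as follows. Even with the correct targets, the posterior has radius of order $N^{-1/2}$. All functions in the model are nonnegative, so this uncertainty gives the posterior mean an upward bias. Each further application of the operator multiplies the bias by a fixed factor until it reaches the end of the curve. More data make the initial bias smaller but do not change where it ends up.

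The effect does not depend on a special chain or on noiseless rewards.

**Corollary 2.1.** *Let $P$ be any finite irreducible chain that is not reversible, with zero rewards. For every $\gamma$ sufficiently close to $1$, there is a realisable Lipschitz model on a unit ball for which i) and iii) of Theorem 2 hold.*

**Corollary 2.2.** *For any $\delta>0$, the model in Theorem 2 can be chosen so that, with i.i.d. $\mathcal N(0,\sigma^2)$ rewards, i) and iii) hold with probability at least $1-\delta$ for each large $N$.*

## 4 Approximate BBO

Randomised priors (RP) [3] replace the posterior by an ensemble. In the Gaussian version used in [1], each member draws an anchor $\epsilon\sim\mathcal N(0,\sigma_0^2I)$ and seeks a parameter satisfying

$$\omega\in\operatorname*{arg\,min}_{\phi\in\Phi}\ \Big\{\sigma_0^{-2}|\phi-\epsilon|^2+\beta\mathcal L_N(\phi;\hat Q_\omega)\Big\}.\tag{2}$$

**Theorem 3.** *In the example of Theorem 2, fix $\sigma_0>0$ and any anchor $\epsilon\neq0$. Almost surely for all large $N$, problem (2) has a solution, and every solution has $|\omega|=1$ and $\hat Q_\omega\ge Q^\pi+\frac12$.*

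By (1), the members then differ only through $\Psi$, which can be chosen arbitrarily small. The ensemble is therefore wrong while reporting almost no uncertainty. Without the prior term, $\omega=0$ solves (2) for every dataset, so it is the randomised prior that removes the true solution.

## 5 Drawing the Truth from the Prior

Theorem 2 concerns one particular truth. For an ordinary posterior in an identifiable model, Doob's theorem [4] says that such exceptions have prior probability zero. We now show that BBO has no such guarantee. We also show that the consistent solution promised by Theorem 1 can take exponentially many samples to appear.

Consider an episodic chain on states $1,\dots,H$, where $H\le\infty$. Episodes start at state $1$. From $k<H$ the chain moves to $k+1$ with probability $p$, and otherwise the episode ends. All value functions are zero at termination. Transitions are sampled i.i.d. from the on-policy distribution $\rho_k\propto p^{k-1}$.

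The model is tabular. Under the prior the states are independent, and the value at $k$ has distribution

$$\mu_k=(1-w_k)\,\mathrm{Unif}(G_k)+w_k\,\mathcal N(0,1),\qquad G_k=\lambda^{-k}\mathbb Z\cap[-1,1].$$

We draw $q$ from this prior and set $r_i=q(x_i)-\gamma q(x_i')+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. Then $Q^\pi=q$, and the BBO likelihood is exactly correct when $Q=Q^\pi$. The Bayesian Bellman equation has a unique solution $Q_N$: unvisited states take the prior mean, and the finitely many others follow by backward recursion. Its Bayes risk is $\mathcal R_N=\mathbb E\|Q_N-Q^\pi\|^2$, averaged over both $q$ and the data.

**Theorem 4.** *Fix $\gamma>1/2$, $\sigma>0$, $\lambda\in(1,2\gamma)$ and $p\in(\frac{\lambda}{2\gamma},1)$.*

*i) If $w_k\equiv0$, then $\mathcal R_N\ge c_1$ whenever $N_1\le N\le\lambda^{2H}$, where $c_1>0$ and $N_1$ do not depend on $H$.*

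*ii) If $w_k\equiv0$ and $H=\infty$, then with probability one $Q_N$ does not converge to $Q^\pi$.*

*iii) If $H=\infty$, then for every sequence $\varepsilon_N\to0$ there are weights $w_k>0$ such that $\mathcal R_N\ge\varepsilon_N$ for all large $N$.*

*In each case, the ordinary Bayes estimator with the same prior has risk $O(\log N/N)$.*

In part iii) the prior has full support at every state. The model is thus the unrestricted tabular one, which is closed under the Bellman operator. Even then, BBO has no rate of convergence.

## 6 Related Work

Tsitsiklis and Van Roy [2] introduced a spiral on which on-policy TD diverges. Brandfonbrener and Bruna [5] extended it to irreversible chains whose TD matrix has a non-real eigenvalue. Our rising curves build on this idea. Those examples concern the trajectory of an algorithm, whereas Theorem 2 concerns the entire solution set of a statistical estimating equation. It also identifies the exact range of discounts. That fitting can exaggerate errors goes back at least to Gordon [6].

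Several works show that Bellman-type equations can have multiple solutions. Xie and Jiang [7] give an example with piecewise constant classes, and Lin et al. [8] give one in which a posterior over models is rebuilt from the critic. Multiplicity leaves open whether a correct solution exists. Known exponential lower bounds under realisability [9] and failures of regularised TD [10] use off-policy data. On the positive side, van der Laan and Kallus [11] prove guarantees without Bellman completeness for convex classes, and Fellows et al. [12] analyse target networks under stability assumptions near a fixed point.

Fellows et al. [13] show that model-free Bayesian methods, including the actor-critic of [1], can yield policies far from Bayes-optimal. That result concerns exploration, while ours arises already when evaluating a fixed policy. Classical examples of posterior inconsistency [14] are infinite-dimensional and, by Doob's theorem, involve a set of truths of prior probability zero. Theorem 2 is finite-dimensional, and Theorem 4 ii) holds for almost every truth. To our knowledge, neither failure was previously known for bootstrapped posteriors. Lemma 1 below is the usual concentration argument for misspecified models [15], and the use of Brouwer's theorem in Theorem 1 is the finite-dimensional Leray–Schauder argument.

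## 7 Conclusion

On finite state spaces, realisability and on-policy data guarantee a consistent solution of the Gaussian Bayesian Bellman equation exactly when $\gamma\le1/2$. Above this threshold every solution can be wrong, and a correctly specified prior does not ensure efficient learning. One remedy follows from the proof of Theorem 1 i), which applies unchanged to $k$-step targets when $\gamma^k<1/2$.

Our models are constructed for the purpose, and we make no claim about how often trained networks behave in this way. Two questions remain open: whether a reversible chain can lack a consistent solution, and whether a finite chain can lack one for almost every truth drawn from the prior.

## A Proofs

Under Assumption 1, we work on the probability-one event that the empirical transition frequencies and mean rewards converge. Let $\Delta_N\to0$ be the $\ell_1$ distance between the empirical and true distributions of $(x,x')$.

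### A.1 Proof of Theorem 1

Let $\mathcal F_0=\mathcal F-Q^\pi$, and let $\Pi(y)$ be the set of points of $\mathcal F_0$ nearest to $y$. Since $0\in\mathcal F_0$,

$$\operatorname{conv}\Pi(y)\subseteq\{u:\|u-y\|\le\|y\|\}.\tag{3}$$

**Lemma 1 (Limits of Posterior Means).** *If $Q_N\to Q^\pi+e$ and $\mathcal B_N^\star[Q_N]\to Q^\pi+u$ along a subsequence, then $u\in\operatorname{conv}\Pi(\gamma Pe)$.*

*Proof.* Regard the loss as a function of $v=\hat B_\phi-Q^\pi\in\mathcal F_0$. Up to an additive constant, it converges uniformly to $\frac12\|v-\gamma Pe\|^2$. Outside any open neighbourhood of $\Pi(\gamma Pe)$, this limit exceeds its minimum by at least some $3a>0$. The set on which it is within $a$ of its minimum has positive prior mass. The posterior mass outside the neighbourhood is therefore $O(e^{-a\beta})$. The claim follows because $\mathcal F_0$ is bounded and $\operatorname{conv}\Pi(\gamma Pe)$ is compact. ∎

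**Claim i).** Solutions lie in a fixed compact set. By Lemma 1, any limit point $e$ of their errors satisfies $e\in\operatorname{conv}\Pi(\gamma Pe)$. Then (3) gives $\|e\|\le2\gamma\|e\|$, so $e=0$.

**Claim ii).** Call a radius $\delta>0$ *bad* if $\tau e\in\operatorname{conv}\Pi(\gamma Pe)$ for some $\tau\ge1$ and some $e$ with $\|e\|=\delta$.

If $\delta$ is not bad, then for all large $N$ there is a solution within $\delta$ of $Q^\pi$. To see this, compose $\mathcal B_N^\star$ with the radial retraction onto the closed ball of radius $\delta$ about $Q^\pi$. By Brouwer's theorem the composition has a fixed point $Q^\pi+e_N$ in the ball. If this is not a solution, then $\|e_N\|=\delta$ and $\mathcal B_N^\star[Q^\pi+e_N]=Q^\pi+\tau_Ne_N$, with $\tau_N>1$ bounded. If that happened infinitely often, Lemma 1 would make $\delta$ bad. It therefore suffices to show that all sufficiently small radii are not bad.

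Suppose that $\gamma=1/2$ and $\delta$ is bad, and put $y=Pe/2$. By (3),

$$\tau\delta\le\|\tau e-y\|+\|y\|\le2\|y\|\le\delta .$$

Equality throughout forces $\tau=1$ and $e=2y=Pe$. By irreducibility, $e=\pm\delta\mathbf 1$. Moreover $e$ is an extreme point of the ball in (3), so $e\in\Pi(e/2)$. A smaller bad radius $\delta'$ with the same sign would give a point $\pm\delta'\mathbf 1\in\mathcal F_0$ closer to $e/2$ than $e$ is, which is impossible. Hence there are at most two bad radii.

Suppose instead that $\mathcal F$ has a tangent cone, and let $D(y)$ be the limit in its definition. The function $D$ is $1$-Lipschitz and positively homogeneous. Assume there are bad radii $\delta_j\to0$, with witnesses $e_j$. By convexity of the norm and (3), some $u_j\in\Pi(\gamma Pe_j)$ has $\delta_j\le\|u_j\|\le2\delta_j$. Along a subsequence, $u_j/\delta_j\to u$ and $\gamma Pe_j/\delta_j\to y$, where $\|u\|\ge1$ and $\|y\|\le\gamma$. Then $D(u)=0$ and $D(y)=\|u-y\|$, so

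$$\|u-y\|\le D(tu)+\|tu-y\|=\|tu-y\|\qquad\text{for all }t>0 .$$

Differentiating the square at $t=1$ gives $\|u\|^2=\langle u,y\rangle$. Hence $\|u\|\le\gamma$, a contradiction. ∎

### A.2 Preliminaries for Theorem 2

In this section rewards are zero, so $Q^\pi=0$, and $g$ is any rising curve. Set

$$\Lambda=L+1,\qquad h=\min\Big\{\frac18,\frac{c}{6\Lambda^2}\Big\}.$$

Take any $\eta\in(0,h/2]$ and any odd $d\ge\max\{4L/h,\ 4(\Lambda+1)^2\}$. These requirements depend only on $c$ and $L$. Consider the model (1), with $\|\Psi\theta\|_\infty\le\eta$ for all unit vectors $\theta$. In polar coordinates $\phi=s\theta$, we have

$$0\le\partial_s\hat B_{s\theta}\le\Lambda,\qquad0\le\hat B_{s\theta}\le\Lambda s .$$

Define the *level* of a function by $\ell(Q)=\max\{s\in[0,1]:Q\ge g(s)\}$, with $\ell(Q)=0$ if this set is empty. We use repeatedly that $g(s)-a\ge g(s-a)$ for $0\le a\le s$. In particular, $\ell(Q)\ge1/2$ implies $Q\ge1/2$. Note also that $(1-h)(1+3h)\ge1+h$. Finally, let

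$$D_N(s,\theta;Q)=-\partial_s\mathcal L_N(s\theta;Q)=\frac1N\sum_{i=1}^N\partial_s\hat B_{s\theta}(x_i)\big(\gamma Q(x_i')-\hat B_{s\theta}(x_i)\big).$$

**Lemma 2 (Outward Drift).** *For all large $N$, we have $D_N(s,\theta;Q)\ge cs$ for every $Q$, every unit $\theta$ and every $0<s\le\min\{1,(1+3h)\ell(Q)\}$.*

*Proof.* We have $Q\ge g(s-3hs)\ge g(s)-3hLs$ and $\hat B_{s\theta}\le g(s)+\eta s$. Since $\partial_s\hat B_{s\theta}\in[0,\Lambda]$,

$$D_N\ge\frac1N\sum_i\partial_s\hat B_{s\theta}(x_i)\big(\gamma g(s)(x_i')-g(s)(x_i)\big)-\Lambda(3hL+\eta)s .$$

Replacing $\partial_s\hat B_{s\theta}$ by $g'(s)$ costs at most $\eta Ls$. Replacing the average by its expectation then costs at most $L^2\Delta_Ns$. Hence $D_N\ge(2c-3h\Lambda^2-L^2\Delta_N)s$, which is at least $cs$ once $\Delta_N\le c/(2L^2)$. ∎

**Lemma 3 (The Operator Raises the Level).** *For all large $N$ and every $Q\ge-\beta^{-1/2}$,*

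$$\mathcal B_N^\star[Q]\ge g\big((1-h)t\big),\qquad\text{where } t=\min\big\{1,\ \max\{\beta^{-1/2},(1+3h)\ell(Q)\}\big\}.$$

*Proof.* Given $\theta$, the posterior density of $s$ is

$$f(s)\propto s^{d-1}\exp\big(-R(s\theta)-\beta\mathcal L_N(s\theta;Q)\big).$$

Let $L_R$ be the Lipschitz constant of $R$, and take $N$ large enough that $\sqrt\beta\ge\max\{2,L_R,2L_R/c\}$. The function $\log f$ is locally Lipschitz on $(0,1]$, and almost everywhere

$$(\log f)'\ge\frac{d-1}{s}-L_R+\beta D_N .$$

For $s\le\beta^{-1/2}$ we have $D_N\ge-\Lambda(\Lambda+1)\beta^{-1/2}$, so

$$-L_R+\beta D_N\ge-(\Lambda+1)^2\sqrt\beta\ge-\frac d{4s}.$$

For $\beta^{-1/2}<s\le t$, Lemma 2 gives $-L_R+\beta D_N\ge\beta cs/2$. We use $d/(4s)\ge d\sqrt\beta/4$ in the first range and $d/(2s)+\beta cs/2\ge\sqrt{dc\beta}$ in the second to obtain

$$(\log f)'\ge\frac{d/2-1}{s}+\sqrt\beta\,\min\Big\{\frac d4,\sqrt{dc}\Big\}\qquad\text{a.e. on }(0,t].\tag{4}$$

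Dropping the last term shows that $f(s)/s^{d/2-1}$ is nondecreasing on $(0,t]$. Thus $\Pr(s\le u\mid\theta)\le(u/t)^{d/2}$ for $u\le t$. Integrating over $u$ gives $\mathbb E(t-s)_+\le2t/d$.

Since $\hat B_{s\theta}$ increases in $s$, we have $\hat B_{s\theta}\ge g(t)-L(t-s)_+-\eta t$ for every $s$. Taking posterior expectations,

$$\mathcal B_N^\star[Q]\ge g(t)-(2L/d+\eta)t\ge g(t)-ht\ge g((1-h)t).\qquad∎$$

### A.3 Construction of the Model

**The curve.** Fix $\gamma>1/2$. Choose $a$ large, and then an integer $m\ge2$ large, so that

$$\frac{2\gamma e^{-a/m}}{1+e^{-a}}>1 .$$

Let $K$ be the Fejér kernel of degree $J$, with period one and mean one, plus the constant $1/J$. It is strictly positive. Define

$$C(z)=\int_0^1K(y)K(y+z)\,dy,\qquad I(\tau)=\int_0^\infty ae^{-az}\,C(\tau-z)\,dz .$$

As $J\to\infty$, the even function $C$ concentrates unit mass at each integer. Only half of the mass at zero enters $I(0)$. Therefore

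$$I(0)\to\frac a2\cdot\frac{1+e^{-a}}{1-e^{-a}},\qquad I(1/m)\to\frac{ae^{-a/m}}{1-e^{-a}} .$$

We can thus fix $J$ and $\alpha\in(0,1)$ with $\gamma\alpha I(1/m)>I(0)$. Rescale $K$ so that $K\ge1$, which preserves this inequality. Set $L=\max K$ and $2c=\gamma\alpha I(1/m)-I(0)$, and choose $h,\eta,d$ as in Section A.2.

Now take a multiple $n$ of $m$ with $n>2m(J+d)$, and let $\mathcal X=\{0,\frac1n,\dots,\frac{n-1}n\}$ with addition modulo one. From $x$, the chain moves to $x-1/m$ with probability $\alpha$, and otherwise to a uniformly random state. It is ergodic and $\rho$ is uniform. Define

$$g(s)(x)=\int_0^sK(a^{-1}\log v-x)\,dv .$$

The average over $\mathcal X$ of a trigonometric polynomial of degree less than $n$ equals its integral. Hence $\langle g'(u),g'(v)\rangle=C(a^{-1}\log(v/u))$ and $\langle g'(u),Pg'(v)\rangle=k(v/u)$, where

$$k(w)=\alpha\, C\big(a^{-1}\log w+1/m\big)+(1-\alpha)\Big(\int_0^1K\Big)^2>0 .$$

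Let $V(y)=\int_0^yk(w)\,dw$, which is strictly increasing. Integrating over $v$ and substituting $w=e^{-az}$ gives

$$\langle g'(u),g(u)\rangle=uI(0),\qquad\langle g'(u),Pg(s)\rangle=uV(s/u),\qquad V(1)\ge\alpha I(1/m).\tag{5}$$

So $g$ is rising with constants $c$ and $L$, neither of which depends on $n$ or $d$.

**The linear part.** With $\zeta=\eta/\sqrt{2d}$, let

$$(\Psi\phi)(x)=\zeta\sum_{j=1}^d\phi_j\sqrt2\cos\big(2\pi m(J+j)x\big).$$

Then $\|\Psi\theta\|_\infty\le\eta$ for unit $\theta$, and $\|\Psi\phi\|=\zeta|\phi|$. The frequencies are nonzero multiples of $m$, so $P\Psi=\alpha\Psi$. They lie strictly between $J$ and $n/2$, so the range of $\Psi$ is orthogonal to every $g(s)$ and $Pg(s)$.

**Lemma 4 (Regularity).** *This model is bi-Lipschitz and satisfies Assumptions 2 and 3.*

*Proof.* We have $\hat B_0=0=Q^\pi$, and orthogonality gives

$$\zeta|\phi-\phi'|\le\|\hat B_\phi-\hat B_{\phi'}\|\le\Lambda|\phi-\phi'|.$$

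It remains to check Assumption 3 iv). For $\omega=0$ it follows from injectivity. For $\omega=s\theta\ne0$ and $\phi=u\theta'$,

$$\|\hat B_\phi-\gamma P\hat B_\omega\|^2=\|g(u)-\gamma Pg(s)\|^2+\zeta^2|u\theta'-\gamma\alpha s\theta|^2 .$$

For each $u>0$, the unique best direction is $\theta'=\theta$. By (5), the derivative in $u$ is then

$$2u\big[I(0)+\zeta^2-\gamma V(s/u)-\zeta^2\gamma\alpha s/u\big].$$

The bracket is strictly increasing in $u$, so the minimiser over $[0,1]$ is unique. ∎

**Lemma 5 (The Outer Sphere).** *Fix $\kappa\ge0$ and $\epsilon\in\mathbb R^d$. For unit $\omega$, let*

$$\mathcal J_\omega(\phi)=\mathcal L_N(\phi;\hat B_\omega)+\kappa|\phi-\epsilon|^2/\beta .$$

*For all large $N$, $\mathcal J_\omega$ has a unique minimiser $\theta_\omega$ over the ball. It is a unit vector, is continuous in $\omega$, and satisfies $\sup_\omega|\theta_\omega-\omega|\to0$. Moreover, for some $c'>0$ independent of $N$ and $\omega$,*

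$$\mathcal J_\omega(s\theta)-\mathcal J_\omega(\theta_\omega)\ge c'\big(1-s+|\theta-\theta_\omega|^2\big).\tag{6}$$

*Proof.* Since $\hat B_\omega\ge g(1-h)$, Lemma 2 applies for all $s\in(0,1]$. The penalty has Lipschitz constant $O(1/N)$. Integrating the drift therefore gives $\mathcal J_\omega(s\theta)-\mathcal J_\omega(\theta)\ge c(1-s)/4$ for large $N$.

On the unit sphere $\hat B_\theta=g(1)+\Psi\theta$, so there $\mathcal J_\omega$ agrees with a quadratic polynomial in $\theta$. Its coefficients are continuous in $\omega$. Its nonconstant coefficients converge, uniformly in $\omega$, to those of

$$\tfrac12\zeta^2|\theta|^2-b\,\theta\cdot\omega,\qquad b=\gamma\alpha\zeta^2 .$$

Subtract $(\zeta^2/2-b/4)(|\theta|^2-1)$, which vanishes on the sphere. The resulting polynomial has gradient $\frac b2\theta-b\omega+o(1)$ and Hessian $\frac b2\mathrm{Id}+o(1)$. For large $N$ it is strongly convex and has no critical point in the closed unit ball. Its minimiser $\theta_\omega$ over the ball is therefore unique, lies on the sphere, and has growth at least $\frac b8|\theta-\theta_\omega|^2$. Uniqueness gives continuity in $\omega$. The limiting polynomial is minimised at $\omega$, which with strong convexity gives uniform convergence. Adding the radial and spherical bounds proves (6). ∎

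We also need a consequence of the hairy ball theorem. Since $d$ is odd, any continuous map $T$ of the unit sphere to itself with $T\omega\ne-\omega$ for all $\omega$ has a fixed point. Indeed, the tangent field $T\omega-(T\omega\cdot\omega)\omega$ must vanish somewhere.

### A.4 Proof of Theorem 2

We use the model of Section A.3, for which Lemma 4 verifies the assumptions.

**Claim i).** We prove the stronger statement that, for all large $N$,

$$\ell(Q)<\tfrac12\quad\Longrightarrow\quad\|Q-\mathcal B_N^\star[Q]\|_\infty>h\beta^{-1/2}.\tag{7}$$

Suppose that some $Q$ violates (7). As $\mathcal B_N^\star[Q]\ge0$, we have $Q\ge-\beta^{-1/2}$. Lemma 3 then applies with $t=\max\{\beta^{-1/2},(1+3h)\ell(Q)\}<1$, and gives

$$Q\ge g((1-h)t)-ht\ge g((1-2h)t).$$

So $\ell(Q)>0$ and $\ell(Q)\ge(1-2h)(1+3h)\ell(Q)$. This is impossible for $0<h\le1/8$. Every solution therefore has level at least $1/2$.

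**Claim ii).** By (7), every $Q$ with $\ell(Q)<1/2$ has $\mathrm{MSBBE}_N(Q)\ge h^2\sigma^2/(nN)$. It suffices to find a member of $\mathcal F$ whose error is $o(1/N)$.

Take a unit $\omega$, apply Lemma 5 with $\kappa=0$, and let $W=\mathcal J_\omega-\min\mathcal J_\omega$. This function is bounded and Lipschitz, uniformly in $N$ and $\omega$. The parameters within $1/N$ of $\theta_\omega$ have prior mass at least a constant times $N^{-d}$, and on them $\beta W=O(1)$. So the posterior probability that $\beta W>(d+1)\log N$ is $O(1/N)$. With (6), this gives

$$\mathbb E\big[1-s+|\theta-\theta_\omega|^2\big]=O(\log N/N)$$

under the posterior, uniformly in $\omega$.

Let $\bar\theta=\mathbb E\theta$ and $T\omega=\bar\theta/|\bar\theta|$. Since

$$1\ge|\bar\theta|\ge\bar\theta\cdot\theta_\omega=1-\tfrac12\mathbb E|\theta-\theta_\omega|^2,$$

we obtain

$$\mathcal B_N^\star[\hat B_\omega]=\mathbb E[g(s)+s\Psi\theta]=\hat B_{T\omega}+O(\log N/N).$$

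The map $T$ is continuous and converges uniformly to the identity. For large $N$ it therefore has a fixed point $\omega$, at which $\mathrm{MSBBE}_N(\hat B_\omega)=O(\log^2N/N^2)$.

**Claim iii).** The first iterate is nonnegative. Lemma 3 gives $\ell(Q_2)\ge(1-h)\beta^{-1/2}$, and thereafter

$$\ell(Q_{j+1})\ge\min\{1-h,\ (1+h)\ell(Q_j)\}.$$

The level reaches $1/2$ in $O(\log N)$ steps and never falls below it again. ∎

**Proof of Corollary 2.1.** Claims i) and iii) used only Section A.2, where we may take $\Psi=0$. It thus suffices to find a rising curve.

Write $P=S+A$, with $S$ self-adjoint and $A\neq0$ skew-adjoint in $L^2(\rho)$. Note that $A\mathbf 1=0$. By irreducibility, $\langle u,(\mathrm{Id}-S)v\rangle$ is an inner product on mean-zero functions. We can choose mean-zero $u_1,u_2$, orthonormal for this inner product, with $b=\langle u_2,Au_1\rangle>0$. For $u(z)=u_1\cos z+u_2\sin z$, we then have

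$$\langle u,Pu-u\rangle=-1,\qquad\langle u',Pu-u\rangle=b .$$

Let $g(s)=s\big(2\cdot\mathbf 1+\varepsilon u(\tfrac2b\log s)\big)$, with $\varepsilon>0$ small enough that $1\le g'\le3$. Then

$$\langle g',Pg-g\rangle=s\varepsilon^2\big\langle u+\tfrac2bu',\,Pu-u\big\rangle=s\varepsilon^2 .$$

Since $\langle g',Pg\rangle\le9s$, the curve is rising whenever $9(1-\gamma)<\varepsilon^2$. ∎

**Proof of Corollary 2.2.** Noisy rewards change $(\log f)'$ in Lemma 3 by at most $\sqrt\beta Z_N$, where

$$Z_N=\frac1{\sigma\sqrt N}\sup_{s,\theta}\Big|\sum_ir_i\,\partial_s\hat B_{s\theta}(x_i)\Big| .$$

By (4), the lemma remains valid when $Z_N\le\min\{d/4,\sqrt{dc}\}$, and so do Claims i) and iii).

Each $g'(s)$ is a combination of $2J+1$ fixed sinusoids with coefficients of modulus at most $2L$. Each row of $\Psi$ has Euclidean norm at most $\eta$. Hence $\mathbb EZ_N\le2L(2J+1)+1$, whatever $d$ and $N$ are. By Markov's inequality, we can choose $d$ so that the required bound on $Z_N$ fails with probability at most $\delta/2$. The bound on $\Delta_N$ in Lemma 2 holds with probability tending to one. ∎

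### A.5 Proof of Theorem 3

Set $\kappa=\sigma_0^{-2}$. For large $N$, the map $\omega\mapsto\theta_\omega$ of Lemma 5 is continuous and close to the identity. It therefore has a fixed point, which solves (2).

The point $\omega=0$ does not solve (2). Indeed, $\mathcal L_N(\phi;0)=O(|\phi|^2)$, while the penalty decreases to first order in the direction of $\epsilon$.

Suppose that $\omega=s\theta$ solves (2) with $0<s<1$. As $\hat B_\omega\ge g((1-h)s)$, Lemma 2 applies at $s$. The radial derivative of the objective vanishes at $\omega$, so

$$2\kappa(s-\theta\cdot\epsilon)=\beta D_N(s,\theta;\hat B_\omega)\ge\beta cs .$$

Once $\beta c\ge4\kappa$, this gives $4\kappa\,\theta\cdot\epsilon\le-\beta cs$.

Now move $\phi$ from $\omega$ to $-\omega$, keeping the targets fixed. The penalty changes by $4\kappa s\,\theta\cdot\epsilon\le-\beta cs^2$. Each prediction changes by at most $2\eta s$, and all residuals have modulus at most $\Lambda s$. So $\beta\mathcal L_N$ increases by at most $2\beta\eta\Lambda s^2<\beta cs^2$. The objective strictly decreases, which is a contradiction.

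Hence $|\omega|=1$, and $\hat Q_\omega\ge g(1)-\eta\ge1/2$. ∎

### A.6 Proof of Theorem 4

Write $h_k=\lambda^{-k}$ and $e_k=Q_N(k)-q(k)$. Call $q(k)$ *interior* if it lies in $G_k$ and is not one of its two endpoints.

**Lemma 6 (Errors Survive Rounding).** *There are $c_0>0$ and integers $N_1,N_2,\dots$, independent of $H$, $q$ and the weights, with the following property. Suppose that $N_j\le N\le\lambda^{2H}$, and that $q(k)$ is interior and $w_k\le e^{-N^2}$ for all $k\ge j$. Then*

$$\Pr\big(|e_j|\ge h_j/2\mid q\big)\ge c_0 .$$

*Proof.* Choose $\delta\in(0,1/2)$ with

$$\gamma(p-\delta)(1-\delta)/\lambda\ge\tfrac12+2\delta .$$

Let $n_k$ be the number of samples from state $k$. Among these, let $\hat p_k$ be the fraction that move to $k+1$, and let $\bar\xi_k$ be the mean noise. Then $Q_N(k)$ is the mean of the distribution proportional to

$$e^{-n_k(v-y_k)^2/(2\sigma^2)}\,d\mu_k(v),\qquad y_k=q(k)+\gamma\hat p_ke_{k+1}+\bar\xi_k .$$

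*Step 1: the posterior mean rounds outwards.* We show that there is a constant $A\ge1$ such that, for large $N$ and $k\ge j$,

$$n_kh_k^2\ge A\quad\text{and}\quad|y_k-q(k)|\ge(\tfrac12+\delta)h_k\quad\Longrightarrow\quad|e_k|\ge(1-\delta)h_k.\tag{8}$$

The posterior mean is increasing in $y_k$, as its derivative is a positive multiple of the posterior variance. By symmetry we may therefore take $y_k=q(k)+(\frac12+\delta)h_k$.

We bound the expected shortfall $\mathbb E(q(k)+h_k-v)_+$ by comparing posterior weights with that of the grid point $q(k)+h_k$. The grid points $q(k)-ih_k$, for $i\ge0$, contribute at most

$$h_k\sum_{i\ge0}(i+1)\exp\Big(-\frac{A(i+1)(i+2\delta)}{2\sigma^2}\Big).$$

This is at most $\delta h_k/2$ for large $A$. Since $|G_k|\le3/h_k$, the Gaussian component contributes at most $12w_ke^{N/(8\sigma^2)}/h_k$. Using $h_k^{-2}\le N$ and $w_k\le e^{-N^2}$, this is also at most $\delta h_k/2$ for large $N$. This proves (8).

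*Step 2: noise creates an error of one grid step.* Put $m_k=N\rho_kh_k^2$, so that $m_k=(\lambda^2/p)m_{k+1}$. For a constant $A'\ge2A$, let $k_0$ be the last state with $m_{k_0}\ge A'$. Since $\rho_j\ge(1-p)p^{j-1}$, choosing $N_j$ large ensures that $k_0\ge j$. Since $N\le\lambda^{2H}$, we have $k_0<H$ and hence $m_{k_0}<A'\lambda^2/p$.

Let $E$ be the event that both of the following hold:

- $N\rho_k/2\le n_k\le2N\rho_k$ for all $k\le k_0$;
- $\hat p_k\ge p-\delta$ and $|\bar\xi_k|\le\delta h_k$ for all $k<k_0$.

By Chebyshev's inequality, the conditions at state $k$ fail with probability $O(1/m_k)$. These probabilities sum to $O(1/A')$, so we can fix $A'$ with $\Pr(E)\ge1/2$.

Both $E$ and $e_{k_0+1}$ are determined by the transitions and by the noise at states other than $k_0$. Conditional on these, $\bar\xi_{k_0}\sim\mathcal N(0,\sigma^2/n_{k_0})$. On $E$ we have $n_{k_0}h_{k_0}^2\le2A'\lambda^2/p$. So, with conditional probability at least some constant $2c_0>0$, the noise $\bar\xi_{k_0}$ has modulus at least $h_{k_0}$ and satisfies $\bar\xi_{k_0}e_{k_0+1}\ge0$. In that case $|y_{k_0}-q(k_0)|\ge h_{k_0}$, and (8) gives $|e_{k_0}|\ge(1-\delta)h_{k_0}$.

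*Step 3: the error propagates.* On $E$, if $j\le k<k_0$ and $|e_{k+1}|\ge(1-\delta)h_{k+1}$, then

$$|y_k-q(k)|\ge\gamma(p-\delta)(1-\delta)h_k/\lambda-\delta h_k\ge(\tfrac12+\delta)h_k .$$

So (8) applies at $k$ as well. Downward induction gives $|e_j|\ge(1-\delta)h_j\ge h_j/2$ with probability at least $c_0$. ∎

Note that $|G_k|\ge\max\{3,\lambda^k\}$. If $w_k\le2^{-k-1}$ for all $k$, then every $q(k)$ is interior with probability at least

$$\pi_0=\prod_{k\ge1}\big(1-2/|G_k|\big)\big(1-2^{-k-1}\big)>0 .$$

**Claim i).** Lemma 6 with $j=1$ gives $\mathcal R_N\ge\pi_0c_0(1-p)h_1^2/4$.

**Claim ii).** By the Borel–Cantelli lemma, almost every $q$ is interior at all states from some $j$ onwards. Fix such a $q$ and $j$. By Lemma 6 and the reverse Fatou lemma, the event that $|e_j|\ge h_j/2$ for infinitely many $N$ has probability at least $c_0$. This event is invariant under finite permutations of the i.i.d. transitions. By the Hewitt–Savage zero-one law, it has probability one.

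**Claim iii).** Choose $j(N)\to\infty$ slowly enough that, for all large $N$,

$$N\ge N_{j(N)}\qquad\text{and}\qquad\pi_0c_0\,\rho_{j(N)}h_{j(N)}^2/4\ge\varepsilon_N .$$

For each $k$, only finitely many $N$ have $j(N)\le k$. We can therefore choose $0<w_k\le2^{-k-1}$ with $w_k\le e^{-N^2}$ for all of them. Lemma 6 with $j=j(N)$ gives $\mathcal R_N\ge\varepsilon_N$.

**The ordinary Bayes estimator.** A terminating transition from $k$ has reward $q(k)+\xi$. Estimate $q(k)$ by the mean of these rewards, or by zero if there are none. Their number is binomial with mean at least $(1-p)N\rho_k$, and $\mathbb Eq(k)^2\le1$. The mean squared error at $k$ is therefore $O(\min\{1,1/(N\rho_k)\})$. The risk of this estimator is

$$O\Big(\sum_k\min\{\rho_k,1/N\}\Big)=O(\log N/N),$$

and the Bayes estimator does at least as well. ∎
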